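# On the Monotonicity of the MMSE of the Norm of a Gaussian Vector in the Number of Retained Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector is observed in additive white Gaussian noise after all but $K$ of its $n$ entries, at unknown random positions, have been set to zero. We ask whether retaining one more entry always lowers the minimum mean square error (MMSE) of its norm. For a standard Gaussian vector it does, for every $n$, $K$ and noise level. More generally, if the entries are independent, the MMSE of every function of the vector is nonincreasing in $K$. No data processing argument can prove this: whenever $1\le K'<K\le n-1$, some yes/no question about the Gaussian vector is answered strictly better with $K'$ entries than with $K$. Independence is also needed. For some inputs with dependent entries, the MMSE of the norm strictly increases over a range of $K$ of length proportional to $n$.

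## 1. Introduction

The object of this paper is the family of measurements
$$\mathbf Y^{(K)}=\mathbf B\mathbf X+\mathbf N,\qquad 0\le K\le n. \tag{1}$$
Here $\mathbf X$ is a random vector in $\mathbb R^n$ and $\mathbf N\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ with $\sigma>0$. The matrix $\mathbf B=\mathrm{diag}(B_1,\dots,B_n)$ is the indicator of a uniformly random $K$-element set $S\subset[n]$. The three are independent. The observer knows $K$ but not $S$.

For $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_n)$, Dytso et al. [1] found the MMSE of $\|\mathbf X\|_2$ when $K=n$. Mukhopadhyay [2] posed the problem for general $K$ and compared different values of $K$ numerically. The estimator in [2] averages $\mathbb E[\|\mathbf X\|_2\mid \mathbf Y^{(K)}=\mathbf y,S]$ over $S$ with uniform weights. The conditional mean requires the posterior weights, which are proportional to $\exp\big(\|\mathbf y_S\|_2^2/(2\sigma^2(\sigma^2+1))\big)$. We work with the conditional mean and use no formula from [2].

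We ask whether the MMSE decreases with $K$. Two neighbouring questions are easy. If entries are retained independently with probability $p$, the observer can simulate any smaller $p$ by overwriting random coordinates with fresh noise. If $S$ is revealed, the observer can discard one retained entry, and the inequalities of Hoeffding [3] and Han [4] quantify the loss. Both simulations fail in (1), because the observer cannot tell whether an overwritten coordinate had been retained. For i.i.d. entries, the law of $\mathbf Y^{(K)}$ is a permutation mixture. Han and Niles-Weed [5] and Liang and Han [6] compare such mixtures, and their Bayes risks, with independent counterparts, but their bounds do not order consecutive values of $K$. To our knowledge, the ordering has not been studied.

We prove that the MMSE is monotone for all inputs with independent entries and all target functions. We also show that monotonicity fails if either the squared error or the independence is given up. The main proof uses the fact that the Hessian of an elementary symmetric polynomial has only one positive eigenvalue [7, 8]. The idea of using this property to compare consecutive set sizes comes from Kaufman and Oppenheim [9] and Anari et al. [10]. In those works consecutive levels are linked by Markov kernels. Here they are linked by a signed operator, which we handle with a commutator identity.

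Throughout, $[n]=\{1,\dots,n\}$, $\mathbf 1$ is the all-ones vector, and $[P,Q]=PQ-QP$. The $k$-th elementary symmetric polynomial is $e_k$. It is zero if $k$ is negative or exceeds the number of variables. For $f$ with $\mathbb E[f(\mathbf X)^2]<\infty$, we put
$$\mathtt{mmse}_K(f)=\mathbb E\Big[\big(f(\mathbf X)-\mathbb E[f(\mathbf X)\mid\mathbf Y^{(K)}]\big)^2\Big],\qquad V_K(f)=\mathtt{mmse}_0(f)-\mathtt{mmse}_K(f).$$
Thus $V_K(f)$ is the variance of the MMSE estimator. For a Borel set $A\subset\mathbb R^n$, $\mathtt{err}_K(A)$ is the least probability of error in deciding from $\mathbf Y^{(K)}$ whether $\mathbf X\in A$.

## 2. Monotonicity of the MMSE and Its Limits

Our main result is the following.

**Theorem 2.1.** *Let $\mathbf X$ have independent entries and let $\mathbb E[f(\mathbf X)^2]<\infty$. Then, for $1\le K\le n$,*
$$\mathtt{mmse}_{K-1}(f)-\mathtt{mmse}_K(f)\ \ge\ \frac{V_K(f)}{K^2}. \tag{2}$$
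*In particular, for $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $f=\|\cdot\|_2$, we have $\mathtt{mmse}_0>\mathtt{mmse}_1>\dots>\mathtt{mmse}_n$.*

*Proof.* See Section 3.1.

**Remark 2.1.** The entries need not be identically distributed. The same proof covers any noise whose entries are independent and have positive densities. If $P$ is the law of $\mathbf X$ and $f=dQ/dP$, then $V_K(f)$ is the $\chi^2$-divergence between the output laws under $Q$ and $P$. So losing one entry multiplies this divergence by at most $1-K^{-2}$.

For targets that depend on a single entry, the factor $1/K^2$ improves to $1/K$. The same rate holds for the mutual information.

**Theorem 2.2.** *Let $\mathbf X$ have independent entries with finite variances, and let $f$ be a square-integrable function of one entry. Then $V_K(f)/K$ and $I(\mathbf X;\mathbf Y^{(K)})/K$ are nondecreasing in $K\in[n]$.*

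*Proof.* See Section 3.2.

**Remark 2.2.** Summing over the entries gives the same conclusion for the estimation of the whole vector. The rate cannot be improved: for standard Gaussian $\mathbf X$ and $f(\mathbf x)=x_1$, we have $V_K(f)\to K/n$ as $\sigma\to0$.

The next result shows that Theorem 2.1 depends on the loss function, even for a Gaussian input.

**Theorem 2.3.** *Let $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_n)$, $\sigma>0$ and $1\le K'<K\le n-1$. For every $\varepsilon\in(0,1)$ there is a Borel set $A$ such that*
$$\mathtt{err}_0(A)-\mathtt{err}_K(A)<\varepsilon\,\big(\mathtt{err}_0(A)-\mathtt{err}_{K'}(A)\big).$$
*In particular, $\mathtt{err}_{K'}(A)<\mathtt{err}_K(A)$.*

*Proof.* See Section 3.3.

**Remark 2.3.** Thus one retained entry can be more useful than $n-1$ of them. The theorem also settles when a smaller set can be simulated from a larger one. For $K'<K$, the measurement $\mathbf Y^{(K')}$ is a degraded version of $\mathbf Y^{(K)}$ in the sense of Blackwell [11] only in the trivial cases $K'=0$ and $K=n$.

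Finally, independence cannot be dropped, even when the target is the norm.

**Theorem 2.4.** *There is a constant $c>0$ with the following property. For all large $n$ and all $\sigma>0$, there is a finitely supported $\mathbf X$ in $\mathbb R^n$ for which $\mathtt{mmse}_K(\|\cdot\|_2)$ is strictly increasing over at least $cn$ consecutive values of $K$.*

*Proof.* See Section 3.4.

**Remark 2.4.** One channel is less noisy than another exactly when its output $\chi^2$-divergence is at least as large for every pair of inputs [12, Theorem 1]. So the channels (1) are not monotone in this weaker order either. Theorems 2.3 and 2.4 are existence results. We do not claim large absolute gaps, and our constant $c$ is very small.

## 3. Proof of Theorems

Dividing (1) by $\sigma$, we may assume that $\sigma=1$. A standard Gaussian input then becomes $\mathcal N(\mathbf 0,\sigma^{-2}\mathbf I_n)$ for the original $\sigma$.

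Let $\nu$ be the law of $\mathbf N$. Densities, integrals, inner products and function norms refer to $\nu$. Let $E_i$ be the self-adjoint projection that integrates out the $i$-th coordinate. Define
$$W_k=\binom nk^{-1}\sum_{|S|=k}\ \prod_{i\notin S}E_i,\qquad T_k=\mathrm{Id}+\frac1k\sum_{i=1}^n(E_i-\mathrm{Id}).$$
For $|S|=k\ge1$ we have $T_k\prod_{i\notin S}E_i=\frac1k\sum_{j\in S}E_j\prod_{i\notin S}E_i$. Averaging over $S$ gives
$$W_{k-1}=T_kW_k. \tag{3}$$
If $u$ is a product of centred functions of $j$ distinct coordinates, then
$$W_ku=\binom kj\binom nj^{-1}u. \tag{4}$$

Let $\rho_f$ be the density of the signed measure $\mathbb E[f(\mathbf X)1\{\mathbf X+\mathbf N\in\cdot\}]$. Explicitly, $\rho_f=\mathbb E[f(\mathbf X)\Lambda_{\mathbf X}]$, where $\Lambda_{\mathbf x}(\mathbf y)=e^{\mathbf x\cdot\mathbf y-\|\mathbf x\|_2^2/2}$. Jointly with $\mathbf X$, the vector $\mathbf Y^{(k)}$ is distributed as $\mathbf X+\mathbf N$ with its coordinates outside $S$ replaced by fresh noise. Hence
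$$\mathbb E[f(\mathbf X)1\{\mathbf Y^{(k)}\in\cdot\}]\ \text{ has density }\ W_k\rho_f. \tag{5}$$

We will also use that the functions $\Lambda_{\mathbf x}$ span a dense subspace of $L^2(\nu)$. Indeed, if $u$ is orthogonal to all of them, the Laplace transform of $u\,d\nu$ vanishes, so $u=0$.

### 3.1. Proof of Theorem 2.1

#### 3.1.1. Reduction to an inequality between three levels

Quantize each coordinate of the measurement by a finite partition of $\mathbb R$ into intervals of positive length. Along refining partitions that generate the Borel sets, the quantized version of each $V_k=V_k(f)$ converges to $V_k$, by martingale convergence. It is therefore enough to prove (2) after quantization. Then $\nu$ is a product measure with full support on a finite set, and (3) and (5) still hold.

Let $L_i(y_i)>0$ be the density of the quantized $X_i+N_i$, and let $\mathbf L=(L_1,\dots,L_n)$. Put $p_k=e_k/\binom nk$. Below, all polynomials and their derivatives are evaluated at $\mathbf L$. Independence gives $\rho_1=\prod_iL_i$, and $E_iL_i=1$. So $\mathbf Y^{(k)}$ has density $W_k\rho_1=p_k$.

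We may assume $\mathbb E[f(\mathbf X)]=0$. With $a_k=W_k\rho_f$, we then have
$$V_k=\int\frac{a_k^2}{p_k},\qquad a_{k-1}=T_ka_k,\qquad V_0=0.$$
In Section 3.1.2 we prove that, for $1\le K\le n-1$ and every function $g$,
$$(K+1)^2\int p_{K+1}(T_{K+1}g)^2\ \le\ (2K+1)\int p_Kg^2+K^2\int\frac{\big(T_K(p_Kg)\big)^2}{p_{K-1}}. \tag{6}$$

Inequality (2) says that $V_{K-1}\le(1-K^{-2})V_K$. This holds for $K=1$. Suppose it holds for some $K\le n-1$, and take $g=a_K/p_K$. The right side of (6) is then
$$(2K+1)V_K+K^2V_{K-1}\le\big((K+1)^2-1\big)V_K .$$
Also $V_K=\langle g,T_{K+1}a_{K+1}\rangle=\langle T_{K+1}g,a_{K+1}\rangle$. The Cauchy–Schwarz inequality and (6) give
$$V_K^2\le V_{K+1}\int p_{K+1}(T_{K+1}g)^2\le\big(1-(K+1)^{-2}\big)V_{K+1}V_K .$$
This proves (2) for $K+1$ and completes the induction.

For the Gaussian norm, without quantization,
$$\mathrm{Cov}\big(\|\mathbf X\|_2,\|\mathbf Y^{(1)}\|_2^2\big)=\tfrac1n\mathrm{Cov}\big(\|\mathbf X\|_2,\|\mathbf X\|_2^2\big)>0 .$$
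Hence $V_K\ge V_1>0$ for all $K\ge1$, and (2) gives strict decrease.

#### 3.1.2. Proof of (6)

Identify functions with multiplication operators, and let $C_i=[E_i,L_i]$. This operator is skew-adjoint and acts on the $i$-th coordinate only. If a polynomial $q$ is affine in each variable, then $q-L_i\partial_iq$ and $\partial_iq$ do not depend on $y_i$. Therefore
$$[E_i,q]=(\partial_iq)\,C_i. \tag{7}$$
Define
$$h=T_Kg,\qquad \xi_i=C_ig,\qquad \boldsymbol\zeta=\boldsymbol\xi+h\mathbf L .$$
By (7) and Euler's identity $\nabla p_K\cdot\mathbf L=Kp_K$,
$$K\,T_K(p_Kg)=Kp_Kh+\nabla p_K\cdot\boldsymbol\xi=\nabla p_K\cdot\boldsymbol\zeta. \tag{8}$$

Let $\mathbf H$ be the Hessian of $p_{K+1}$. Its diagonal is zero. The identity $\sum_i\partial_ip_k=kp_{k-1}$ and Euler's identity give
$$\mathbf H\mathbf 1=(K+1)\nabla p_K,\qquad \mathbf 1^T\mathbf H\mathbf 1=K(K+1)p_{K-1},$$
$$\mathbf H\mathbf L=K\nabla p_{K+1},\qquad \mathbf L^T\mathbf H\mathbf L=K(K+1)p_{K+1}.$$
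Appendix A shows that, at every point,
$$(\mathbf 1^T\mathbf H\boldsymbol\zeta)^2\ \ge\ (\mathbf 1^T\mathbf H\mathbf 1)(\boldsymbol\zeta^T\mathbf H\boldsymbol\zeta). \tag{9}$$
Substituting (8) and expanding $\boldsymbol\zeta$, we get
$$K(K+1)\frac{\big(T_K(p_Kg)\big)^2}{p_{K-1}}\ \ge\ K(K+1)p_{K+1}h^2+2Kh\,\nabla p_{K+1}\cdot\boldsymbol\xi+\boldsymbol\xi^T\mathbf H\boldsymbol\xi. \tag{10}$$

We now integrate the last two terms. Let $D_i=[E_i,p_{K+1}]=(\partial_ip_{K+1})C_i$. This operator is skew-adjoint, so $\langle g,D_ig\rangle=0$. Since $Kh=\sum_jE_jg-(n-K)g$,
$$\int2Kh\,\nabla p_{K+1}\cdot\boldsymbol\xi=\sum_{i,j}2\langle E_jg,D_ig\rangle .$$
Suppose $j\ne i$. Then $E_j$ commutes with $C_i$, and $H_{ij}$ depends on neither $y_i$ nor $y_j$. Applying (7) to $\partial_ip_{K+1}$ gives
$$2\langle E_jg,D_ig\rangle=\langle g,[E_j,D_i]g\rangle=\langle g,H_{ij}C_jC_ig\rangle=-\int H_{ij}\xi_i\xi_j .$$
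These terms cancel $\int\boldsymbol\xi^T\mathbf H\boldsymbol\xi$ exactly.

For the terms with $j=i$, put $\delta_i=E_ig-g$ and $\delta=\sum_i\delta_i$. Then
$$2\langle E_ig,D_ig\rangle=2\int p_{K+1}(E_ig)(g-E_ig)=-2\int p_{K+1}(g\delta_i+\delta_i^2).$$
Integrate (10), multiply by $K/(K+1)$, and use $Kh=Kg+\delta$. The result is
$$K^2\int\frac{\big(T_K(p_Kg)\big)^2}{p_{K-1}}\ \ge\ \int p_{K+1}\Big[(Kg+\delta)^2-\frac{2K}{K+1}\Big(g\delta+\sum_i\delta_i^2\Big)\Big]. \tag{11}$$

Next, $p_K=T_{K+1}p_{K+1}$ by (3), and $E_i(g^2)\ge(g+\delta_i)^2$ by Jensen's inequality. Hence
$$\int p_Kg^2=\int p_{K+1}T_{K+1}(g^2)\ \ge\ \int p_{K+1}\Big[g^2+\frac1{K+1}\Big(2g\delta+\sum_i\delta_i^2\Big)\Big]. \tag{12}$$
Add $2K+1$ times (12) to (11). The brackets sum to
$$\big((K+1)g+\delta\big)^2+\frac1{K+1}\sum_i\delta_i^2 .$$
Since $(K+1)g+\delta=(K+1)T_{K+1}g$, this proves (6). ∎

### 3.2. Proof of Theorem 2.2

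Fix an index $i$, and let $f$ be a function of $x_i$. Consider the scalar measurement $bX_i+N_i$, where $b$ is an independent, unobserved Bernoulli$(\pi)$ variable. Let $\Phi(\pi)$ denote either the variance of the resulting MMSE estimator of $f$ or the mutual information with $X_i$. Both quantities are convex in the channel and vanish at $\pi=0$. So $\psi(\pi)=\Phi(\pi)/\pi$ is nondecreasing.

Let $L_j>0$ be the density of $X_j+N_j$ with respect to the law of $N_j$, and let $\mathbf L_{-i}=(L_j(Y_j^{(K)}))_{j\ne i}$. Given the measurements other than the $i$-th, the probability that $B_i=1$ is
$$\pi_K=\frac{e_{K-1}(\mathbf L_{-i})}{e_{K-1}(\mathbf L_{-i})+e_K(\mathbf L_{-i})}.$$
These measurements and $B_i$ are jointly independent of $(X_i,N_i)$. So, for the respective choice of $\Phi$, the quantity $V_K(f)$ or $I(X_i;\mathbf Y^{(K)})$ equals
$$\mathbb E[\Phi(\pi_K)]=\frac Kn\,\mathbb E[\psi(\pi_K)\mid B_i=1]. \tag{13}$$

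Let $1\le K\le n-1$, and condition on $B_i=1$ at both levels $K$ and $K+1$. Couple the two levels by adding one random index to $S$. The two vectors $\mathbf L_{-i}$ then share $n-2$ coordinates $\mathbf z$. The remaining coordinate equals some $u>0$ at level $K$ and some $u'>0$ at level $K+1$. Write $c_k=e_k(\mathbf z)$. Newton's inequalities $c_{k-1}c_{k+1}\le c_k^2$ give
$$\frac1{\pi_K}-1=\frac{c_K+uc_{K-1}}{c_{K-1}+uc_{K-2}}\ \ge\ \frac{c_K}{c_{K-1}}\ \ge\ \frac{c_{K+1}+u'c_K}{c_K+u'c_{K-1}}=\frac1{\pi_{K+1}}-1 .$$
So $\pi_K\le\pi_{K+1}$ in this coupling. By (13), both $V_K(f)/K$ and $I(X_i;\mathbf Y^{(K)})/K$ are nondecreasing.

Finally, $I(\mathbf X;\mathbf Y^{(K)})=\sum_iI(X_i;\mathbf Y^{(K)}\mid X_1,\dots,X_{i-1})$. The entries stay independent when some of them are fixed, so the result just proved applies to each term. ∎

### 3.3. Proof of Theorem 2.3

For $u\in L^1(\nu)$, let $G_k(u)=\int|W_ku|-|\int u|$. This functional is continuous, nonnegative and positively homogeneous. It vanishes exactly when $W_ku$ does not change sign. If $f=1$ on $A$ and $f=-1$ off $A$, then (5) gives $\mathtt{err}_k(A)=\frac12(1-\int|W_k\rho_f|)$. Hence $\mathtt{err}_0(A)-\mathtt{err}_k(A)=\frac12G_k(\rho_f)$. We therefore need a function $f$ with values $\pm1$ such that $u=\rho_f$ satisfies
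$$G_K(u)<\varepsilon\,G_{K'}(u). \tag{14}$$

We first find a polynomial that satisfies (14). Put $\alpha=K'/K$ and $\beta=\alpha(K'-1)/(K-1)$, and let $\tau$ be a real number. Since $K\ge2$, (4) provides a polynomial $u$ with $W_Ku=(\sum_iy_i-\tau)^2$ and
$$W_{K'}u=\alpha\sum_i(y_i^2-1)+\beta\sum_{i\ne j}y_iy_j-2\alpha\tau\sum_iy_i+n+\tau^2 .$$
Take $\tau=\alpha nt$. At $\mathbf y=t\mathbf 1$, the last expression equals
$$n(1-\alpha)\Big(1-\alpha t^2\,\frac{n-K}{K-1}\Big).$$
This is negative for large $t$, because $0<\alpha<1$ and $K<n$. On the other hand, $\int W_{K'}u=n+\tau^2>0$. So $G_{K'}(u)>0=G_K(u)$.

The functions $\rho_f$ with $f$ bounded are dense in $L^1(\nu)$. Indeed, if a bounded $v$ annihilates all of them, the continuous function $\mathbf x\mapsto\langle v,\Lambda_{\mathbf x}\rangle$ vanishes, and so $v=0$. Hence (14) holds for some $\rho_f$ with $f$ bounded. By homogeneity we may take $|f|\le1$.

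Choose $f_m$ with values $\pm1$ that has the same average as $f$, under the law of $\mathbf X$, on every dyadic cube of side $2^{-m}$. This is possible because that law has no atoms. By martingale convergence, $\mathbb E[(f_m-f)(\mathbf X)\phi(\mathbf X)]\to0$ for every integrable $\phi$. So $\rho_{f_m}\to\rho_f$ pointwise. Since $|\rho_{f_m}|\le\rho_1$, the convergence also holds in $L^1(\nu)$. Thus $\rho_{f_m}$ satisfies (14) for large $m$. ∎

### 3.4. Proof of Theorem 2.4

We first work in dimension $d=n-1$, with $\nu$, $W_k$ and $T_k$ defined in that dimension. The last coordinate will turn the target into the norm.

Put $s=2^{60}$, and fix $\kappa\in(0,1/100]$ with $(2s^2e^{s^2})^\kappa\le2$. For large $d$, define
$$M=\lfloor d/10\rfloor,\qquad \ell=\lfloor\kappa d\rfloor,\qquad w=16^de^{Ms^2/2},$$
$$m_k=1+wW_k\Lambda_{s\mathbf 1},\qquad Q_k(u)=\int\frac{(W_ku)^2}{m_k}.$$
Throughout, $M-\ell\le k\le M$.

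#### 3.4.1. A function $u$ for which $Q_k(u)$ decreases in $k$

Let $r(\mathbf y)$ be the number of positive coordinates of $\mathbf y$. Put
$$a_M=\sum_{j=0}^M(-1)^j\binom rj,\qquad b_M=1\{r=0\},\qquad a_{k-1}=T_ka_k,\qquad b_{k-1}=T_kb_k .$$
The function $a_M$ is a polynomial of degree at most $M$ in the signs of the coordinates. By (3) and (4), there is a function $u$ of the signs with $a_k=W_ku$ for every $k$. Since the multipliers in (4) are nonnegative and nondecreasing in $k$, we also have $\|a_k\|_2\le\|a_M\|_2\le2^d$.

On functions of the signs, $T_k=\mathrm{Id}+(\Gamma-d\,\mathrm{Id})/(2k)$, where $\Gamma$ is the adjacency operator of the $d$-dimensional cube. Now $a_M=b_M$ on $\{r\le M\}$, and each $T_k$ enlarges a support by at most one step. Therefore
$$b_k=0\ \text{ on }\{r>\ell\},\qquad a_k=b_k\ \text{ on }\{r\le k\}\supset\{r\le\ell\}. \tag{15}$$

Let $b$ be a function of the signs supported in $\{r\le\ell\}$. We use a standard estimate for Hamming balls. On each edge, with lower endpoint $v$ and upper endpoint $v'$, we have $2b(v)b(v')\le b(v)^2/10+10\,b(v')^2$. A point of the support has at most $d$ upper neighbours and at most $\ell$ lower neighbours. So
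$$\langle b,\Gamma b\rangle\le(d/10+10\ell)\|b\|_2^2\le(d/5)\|b\|_2^2 .$$
As $k\le d/10$, it follows that $\langle b,T_kb\rangle\le-3\|b\|_2^2$. Consequently,
$$\|b_{k-1}\|_2\ge3\|b_k\|_2,\qquad \|b_k\|_2^2\ge\|b_M\|_2^2=2^{-d}. \tag{16}$$

Next we estimate $m_k$, using
$$W_k\Lambda_{s\mathbf 1}=\binom dk^{-1}e^{-ks^2/2}\sum_{|S|=k}\prod_{i\in S}e^{sy_i}.$$
On $\{r>k\}$, one of the products is at least $1$, so $m_k\ge8^d$. Everywhere, $m_k\ge1$. By (15) and (16),
$$Q_k(u)\le\|b_k\|_2^2+4^d8^{-d}\le2\|b_k\|_2^2 .$$

Now condition $\nu$ on an orthant with $r\le\ell$. The coordinates remain independent. The mean of $e^{sy_i}$ is at most $1/s$ for a negative coordinate and at most $2e^{s^2/2}$ for a positive one. So the conditional mean of $m_k-1$ is at most
$$16^de^{\ell s^2/2}s^{-k}(2se^{s^2/2})^\ell\le16^ds^{-M}(2s^2e^{s^2})^\ell\le s\,2^{-d}\le1 .$$
Since $b_k$ is constant on each orthant, Jensen's inequality and (15) give $Q_k(u)\ge\frac12\|b_k\|_2^2$. Together with (16), the two bounds yield
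$$Q_{M-\ell}(u)>\dots>Q_{M-1}(u)>Q_M(u). \tag{17}$$

#### 3.4.2. Construction of the input

Each $Q_k$ is continuous on $L^2(\nu)$, because $m_k\ge1$. By density, (17) also holds for some finite sum $u=\sum_j\gamma_j\Lambda_{\mathbf x_j}$.

Let the pair $(\mathbf X',F)$ take the values $(\mathbf 0,0)$, $(s\mathbf 1,0)$ and $(\mathbf x_j,\operatorname{sign}\gamma_j)$, with probabilities $1/Z$, $w/Z$ and $\eta|\gamma_j|/Z$. Here $\eta>0$ and $Z$ is the normalizing constant. Measure $\mathbf X'$ according to (1) with $k$ retained entries. The MMSE estimator of $F$ then has second moment
$$\frac{\eta^2}Z\int\frac{(W_ku)^2}{m_k+\eta\sum_j|\gamma_j|W_k\Lambda_{\mathbf x_j}} .$$
The integral increases to $Q_k(u)$ as $\eta\downarrow0$. So for a small fixed $\eta$, the MMSEs $\mu_k$ of $F$ satisfy $\mu_{M-\ell}<\dots<\mu_M$.

For large $R$, let
$$\mathbf X=\Big(\mathbf X',\ \sqrt{(R+F/R)^2-\|\mathbf X'\|_2^2}\Big)\in\mathbb R^n .$$
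Then $\|\mathbf X\|_2=R+F/R$. Hence $R^2\,\mathtt{mmse}_K(\|\cdot\|_2)$ is the MMSE of $F$ given $\mathbf Y^{(K)}$.

As $R\to\infty$, $X_n-R\to0$ uniformly. Replacing $X_n$ by $R$ therefore changes the law of $(F,\mathbf Y^{(K)})$ by $o(1)$ in total variation. Since $|F|\le1$, it changes the MMSE of $F$ by $o(1)$. After the replacement, the last measurement is $RB_n+N_n$. It carries no information beyond $B_n$, and it reveals $B_n$ with probability $1-o(1)$. Thus, for $M-\ell<K\le M$,
$$\lim_{R\to\infty}R^2\,\mathtt{mmse}_K(\|\cdot\|_2)=\frac Kn\mu_{K-1}+\Big(1-\frac Kn\Big)\mu_K\ \in\ (\mu_{K-1},\mu_K).$$
These $\ell$ limits increase strictly with $K$. Taking $R$ large proves the theorem with $c=\kappa/2$. ∎

## 4. Conclusion

When a known number of entries is retained at unknown positions, each additional entry strictly lowers the MMSE of the norm of a standard Gaussian vector. For inputs with independent entries, an additional entry never raises the MMSE of any target. Monotonicity can fail for the probability of error and for dependent entries. One quantitative question remains open: whether the factor $1/K^2$ in (2) can be replaced by $1/K$ for every target. By Remark 2.2, that factor would be optimal.

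## Appendix A. Derivation of Eq. (9)

The argument is classical [7]. Let $k=K+1$, and suppose that all coordinates of $\mathbf x\in\mathbb C^n$ have positive imaginary part. Then the zeros of $z\mapsto\prod_i(x_i+z)$ lie in the open lower half-plane. By the Gauss–Lucas theorem, so do the zeros of its $(n-k)$-th derivative. The value of this derivative at $0$ is $(n-k)!\,e_k(\mathbf x)$, so $e_k(\mathbf x)\ne0$.

Since $\mathbf L$ has positive entries, it follows that $t\mapsto p_k(\mathbf v+t\mathbf L)$ has only real zeros for every $\mathbf v\in\mathbb R^n$. By homogeneity,
$$p_k(\mathbf L+t\mathbf v)=p_k(\mathbf L)\prod_{j=1}^k(1+t\lambda_j)$$
with real $\lambda_j$. If $\nabla p_k\cdot\mathbf v=0$, then $\sum_j\lambda_j=0$, and so $\mathbf v^T\mathbf H\mathbf v=-p_k(\mathbf L)\sum_j\lambda_j^2\le0$. Thus $\mathbf H$ is negative semidefinite on a hyperplane, and it cannot be positive definite on any two-dimensional subspace. Since $\mathbf 1^T\mathbf H\mathbf 1>0$, the Gram determinant of $\mathbf 1$ and $\boldsymbol\zeta$ with respect to $\mathbf H$ is at most zero. This is (9).
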